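\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact Recovery for Jointly Sparse Random Signals\\ via Reweighting under $\delta_{ak}<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weights are meant to let $\ell_1$ minimization succeed under a weaker bound on the restricted isometry constant (RIC). We show that if a polylogarithmic number of signals share a support and have random amplitudes, then weights learned from the measurements need only
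$$\delta_{ak}<1\quad\text{for some } a>1 .$$
Precisely, let $\Phi\in\R^{m\times n}$ be any matrix in which every $s$ columns are linearly independent, and let $S$ be any set of $k\le(1-\epsilon)s$ positions. We observe $J=O(\epsilon^{-9}\log^3(n/\epsilon))$ signals supported on $S$. Their entries are independent, centered and sub-Gaussian, with unknown variances that depend only on the position; random signs suffice. With high probability, a randomized algorithm finds a two-level weight for which weighted $\ell_1$ minimization recovers all the signals exactly. The conditioning of $\Phi$ does not affect $J$, and the running time is polynomial in its logarithm, $n$ and $1/\epsilon$. The range of $k$ is optimal up to the factor $1-\epsilon$; the classical subspace method needs $J\ge k$ signals to reach it. The algorithm tolerates small noise that is independent of the signals. We also prove that no weight depending on $\Phi$ alone has this guarantee, even for $k=2$.
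\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing seeks a $k$-sparse vector $x\in\R^n$ from $b=\Phi x$, where $\Phi\in\R^{m\times n}$ and $m\le n$. Whether $x$ is determined by $b$ is a matter of linear independence among the columns $\phi_1,\dots,\phi_n$ of $\Phi$. The guarantees for general efficient decoders ask for much more, and are usually stated through the following constant \cite{CT}.

\begin{Definition}[RIC]
The restricted isometry constant $\delta_s$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2$ for all $s$-sparse $z$.
\end{Definition}

Up to a scaling of $\Phi$, the condition $\delta_s<1$ says just that every $s$ columns are independent. In contrast, $\ell_1$ minimization is guaranteed to work when $\delta_{ak}<\sqrt{(a-1)/a}$, and this is sharp for $a\ge4/3$ \cite{CZ}. The practical success of reweighting \cite{CWB} raises the hope of closing this gap by the \emph{weighted $\ell_1$ minimization}
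\begin{equation}\label{lw}
\min_z\ \sum_{j}\omega_j|z_j|\quad\text{s.t.}\quad \Phi z=b .
\end{equation}
Zhou, Xiu, Wang and Kong \cite{ZXWK} studied the two-level weight
\begin{equation}\label{two}
\omega_j=\gamma\ \ (j\in T),\qquad \omega_j=1\ \ (j\notin T),
\end{equation}
with $T$ and $\gamma$ taken from a combinatorial problem over the null space of $\Phi$. They gave the condition $\delta_{ak}<\sqrt{(a-1)/(a-1+\gamma^2)}$ for $a>1$. Its limit as $\gamma\to0$ is the ideal condition $\delta_{ak}<1$. However, their $\gamma$ is dictated by $\Phi$ and may equal $1$, and they have no efficient way to compute $T$.

We ask when this limit can be reached by an efficient algorithm. For worst-case signals there is evidence of an obstruction: under the Small-Set Expansion Hypothesis, the sparsity achievable in sparse least squares must grow almost linearly with the restricted condition number \cite{LMW}. We give a positive answer in the standard \emph{multiple measurement vector} model. There one observes $b^{(r)}=\Phi x^{(r)}$ for $r=1,\dots,J$, and the signals have a common support $S$ and random amplitudes. Both $\Phi$ and $S$ remain arbitrary.

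Earlier results on this model fall into two groups. If the signals span a space of dimension $k$, which requires $J\ge k$, then MUSIC finds $S$ whenever every $k+1$ columns are independent \cite{FB,DE}. The same principle decodes deeply interleaved linear codes \cite{MK}. For $J<k$, the guarantees restrict the matrix. The average-case analyses \cite{GRSV,ER} use incoherence, restricted isometry, or a bound on $\|\Phi_S^\dagger\phi_j\|_2$. The hybrids of MUSIC with greedy methods \cite{KLY,LBJ} need conditions of the same kind or a random matrix. For Gaussian $\Phi$, about $\log n$ signals allow $m=O(k)$ \cite{BD}.

For a single signal, the closest result in spirit is \cite{CMS}. It allows an arbitrary matrix, but takes the support uniformly at random and bounds the prediction error with $\operatorname{poly}(k,\log n)$ samples. Column weights for a structured class of designs are computed in \cite{KKMR}. Lattice methods \cite{GKZ} exploit arithmetic structure and need data of very high precision. To our knowledge, no stable polynomial-time method was known to recover an arbitrary support from $J=o(k)$ random signals under linear independence alone.

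Our contributions are as follows.
\begin{itemize}
\item If every $s$ columns are independent and $k\le(1-\epsilon)s$, then $O(\epsilon^{-9}\log^3(n/\epsilon))$ signals with independent centered sub-Gaussian entries suffice to compute a weight (\ref{two}) that gives exact recovery. For fixed $\epsilon$, this replaces the $k$ signals of MUSIC by $O(\log^3n)$.
\item The result extends to correlated or partly deterministic amplitudes, with a proportional loss in $k$. It also extends to noise independent of the signals, at a level that involves no dimension factor.
\item The weight has to be learned from the data. There are matrices with every $m$ columns independent for which each fixed weight fails on some support of size two, however many signals are observed.
\end{itemize}

Section II treats the weighted null space property. Section III states the recovery theorem, and Section IV presents the algorithm with the lemmas behind it. Section V concludes. All proofs are in the Appendix.

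\section{Weighted Null Space Property}

Throughout, $\Phi$ is scaled so that $\|\phi_j\|_2\le1$. We fix an integer $s\le m$ and a number $\beta\in(0,1]$ such that
\begin{equation}\label{low}
\|\Phi z\|_2\ge\beta\|z\|_2\quad\text{for all $s$-sparse } z .
\end{equation}
Such a $\beta$ exists exactly when every $s$ columns are independent. For a rational matrix, $\log(1/\beta)$ can then be taken polynomial in the bit length. Logarithms are natural.

The first lemma reduces exact recovery to finding a small superset of the support.

\begin{Lemma}\label{wnsp}
Let $|T|\le s$ and $0<\gamma<\beta/\sqrt s$. Then $\gamma\|h_T\|_1<\|h_{T^C}\|_1$ for every nonzero null vector $h$ of $\Phi$. Hence every $x$ supported in $T$ is the unique solution of \eqref{lw} with $b=\Phi x$ and the weight \eqref{two}.
\end{Lemma}

For several signals, write $X=(x^{(1)},\dots,x^{(J)})$ and let $X_j$ be its $j$th row. The joint form of (\ref{lw}) is
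\begin{equation}\label{joint}
\min_{X'}\ \sum_j\omega_j\|X'_j\|_2\quad\text{s.t.}\quad\Phi X'=\Phi X .
\end{equation}
No analysis of the null space alone can make this program succeed for all matrices.

\begin{Theorem}\label{fixed}
For each $d\ge1$ there is $\Phi\in\R^{2d\times3d}$, with every $2d$ columns independent, that has the following property. For every positive weight $\omega$ there is a set $S$ of size two such that, if $X$ has independent random signs in the rows of $S$ and zeros elsewhere, then $X$ fails to solve \eqref{joint} with probability at least $\max\{1/2,\,1-e^{-J/32}\}$.
\end{Theorem}

\section{Restricted Isometry Property}

We first describe the amplitudes. Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm and fix a constant $K$. The constants $c,C,C_1$ below depend only on $K$.

\begin{Definition}\label{rand}
Let $0<\rho\le1$ and let $\alpha_i>0$ for $i\in S$. A random vector $x$ supported in $S$ is \emph{$\rho$-random with scales $(\alpha_i)$} if, for each $i\in S$,
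\begin{enumerate}
\item $\E x_i^2\le\alpha_i^2$ and $\|x_i\|_{\psi_2}\le K\alpha_i$;
\item $x_i$ equals $\rho\alpha_i\xi_i$ plus a function of the other entries, where $\xi_i$ is independent of the other entries, $\E\xi_i=0$, $\E\xi_i^2=1$ and $\|\xi_i\|_{\psi_2}\le K$.
\end{enumerate}
\end{Definition}

\begin{Example}
Independent entries $\pm\alpha_i$ or $N(0,\alpha_i^2)$ give $\rho=1$. A centered Gaussian vector with nonsingular covariance $\Sigma$ on $S$ gives $\rho^{-2}=\max_i\Sigma_{ii}(\Sigma^{-1})_{ii}$. A fixed vector whose nonzero entries are multiplied by independent $N(1,\theta^2)$ variables gives $\rho=\theta/\sqrt{1+\theta^2}$.
\end{Example}

In the main result, running time counts real arithmetic operations, comparisons, square roots, and draws of uniform or Gaussian variables.

\begin{Theorem}\label{main}
Let $\Phi$ satisfy \eqref{low}, let $0<\epsilon<1$ and $0<\rho\le1$, and put $N=100n/(\epsilon\rho)$. Let $S$ be any set of size $k$ with
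$$1\le k\le(1-\epsilon)\rho s .$$
Let $x^{(1)},\dots,x^{(J)}$ be independent $\rho$-random vectors on $S$ with the same scales $(\alpha_i)$, where
$$J\ge C\rho^{-2}\epsilon^{-9}\log^3N .$$
Suppose that $b^{(r)}=\Phi x^{(r)}+z^{(r)}$, where the family $(z^{(r)})$ is independent of the signals and
\begin{equation}\label{noise}
\|z^{(r)}\|_2\le\zeta\le10^{-3}\epsilon^{3/2}\rho\,\beta\min_{i\in S}\alpha_i .
\end{equation}
Given $\Phi$, the $b^{(r)}$ and $s,\beta,\epsilon,\rho,\zeta$, the algorithm of Table \ref{alg} runs in time polynomial in $N$ and $\log(1/\beta)$. With probability at least $1-n^{-2}$ it returns a set $T$ with
$$S\subseteq T,\qquad|T|<s .$$
In that case least squares on $T$ finds each $x^{(r)}$ with $\ell_2$ error at most $\zeta/\beta$. If $\zeta=0$, each $x^{(r)}$ is the unique solution of \eqref{lw} with the weight \eqref{two}, for any $0<\gamma<\beta/\sqrt s$.
\end{Theorem}

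The algorithm is not told $k$ or the scales, and the ratios between the scales are unrestricted.

\begin{Corollary}\label{ric}
Fix $a>1$ with $ak$ an integer, and suppose that $\delta_{ak}\le\delta<1$ for a known $\delta$. Then $O(\log^3n)$ independent $1$-random signals, with common scales on any support of size $k$, are recovered exactly from noiseless measurements with probability at least $1-n^{-2}$. The time is polynomial in $n$ and $\log\frac1{1-\delta}$.
\end{Corollary}

Table \ref{cmp} places the corollary beside the earlier conditions.

\begin{table}[h]
\caption{Sufficient conditions for exact recovery on an arbitrary support.\label{cmp}}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
\hline
Method & Matrix & Number of signals & Amplitudes\\\hline
$\ell_1$ minimization \cite{CZ} & $\delta_{ak}<\sqrt{(a-1)/a}$, $a\ge4/3$ & $1$ & arbitrary\\
MUSIC \cite{FB} & $\delta_{k+1}<1$ & $k$ & of rank $k$\\
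Corollary \ref{ric} & $\delta_{ak}<1$, fixed $a>1$ & $O(\log^3n)$ & $1$-random\\\hline
\end{tabular}
\end{table}

\begin{Remark}
For $\rho=1$ the factor $1-\epsilon$ cannot be replaced by $1$: if $k=s=m$, then every set of $k$ columns fits the data. Some hypothesis on the amplitudes is also necessary, since worst-case uniqueness can fail once $2k\ge s+J$ \cite{DE}. For $J\ll s$, the theorem reaches almost twice this worst-case limit.
\end{Remark}

\begin{Remark}
Take $\Phi$ to be a parity-check matrix of a real linear code of minimum distance $d$, so that $s=d-1$. The theorem then decodes \emph{every} such code, interleaved to polylogarithmic depth, from $(1-\epsilon)(d-1)$ errors that have arbitrary common positions and $1$-random values.
\end{Remark}

\section{The Reweighting Algorithm}

\subsection{Weights from the Matrix}

Put $\eta=\epsilon/100$, so that $N=n/(\eta\rho)$. The algorithm spreads a total mass $(1-\eta)s$ over the columns. The next lemma turns any such distribution into a preconditioner.

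\begin{Lemma}\label{bal}
Let $\tau_j\ge1/N$ and $\sum_j\tau_j=(1-\eta)s$. In time polynomial in $N$ and $\log(1/\beta)$ one can compute $W\in\R^{m\times m}$ with $W^\top W\preceq I$ as follows. Set
$$w_j=\|W\phi_j\|_2,\qquad u_j=W\phi_j/w_j,\qquad T=\{j:\ w_j^2\le\eta\beta^2/2\},$$
with $u_j=0$ if $w_j=0$. Then
\begin{equation}\label{frame}
\sum_j\tau_ju_ju_j^\top\preceq(1+\eta)^2I\qquad\text{and}\qquad|T|<s .
\end{equation}
\end{Lemma}

Inequality (\ref{frame}) is a regularized form of the radial isotropic position \cite{F,HM}. The numbers $w_j$ have the form of the $\ell_1$ weights that Wipf and Nagarajan derived from sparse Bayesian learning \cite{WN}.

\subsection{Weights from the Data}

Let $c\in(0,1]$ be the constant of Lemma \ref{conc}, and set
$$Q=\lceil N^4\rceil,\qquad L_0=\frac{c\eta^4}{16},\qquad R=\left\lceil\frac{500\log^2N}{\rho^2\eta^3L_0}\right\rceil,\qquad p=\lceil C_1\eta^{-2}\log N\rceil .$$
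Since $Q$ and $R$ are polynomial in $N$, we may fix $C_1$ so that
\begin{equation}\label{union}
8(Q+1)\,n\,(R+1)\,e^{-c\eta^2p/4}\le N^{-2}.
\end{equation}
We use $(R+1)p=O(\rho^{-2}\epsilon^{-9}\log^3N)$ measurement vectors, split into batches $\ell=0,\dots,R$ of size $p$. Let $B_\ell\in\R^{m\times p}$ be batch $\ell$ divided by $\sqrt p$. Let $X_{i\ell}\in\R^{1\times p}$ consist of the $i$th entries of its signals, also divided by $\sqrt p$. Then
\begin{equation}\label{batch}
B_\ell=\sum_{i\in S}\phi_iX_{i\ell}+\Xi_\ell,\qquad\|\Xi_\ell\|_F\le\zeta .
\end{equation}
Write $P_T^\perp$ for the orthogonal projection onto the orthogonal complement of the columns in $T$.

\begin{table}[h]
\caption{The framework of the algorithm.\label{alg}}
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l}
\hline
\textbf{Reweighting with Random Thresholds}\\\hline
Initialize $v_1=\dots=v_n=1$.\\
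\textbf{For} $\nu=0,\dots,Q$\\
\quad 1. Put $Z=\sum_jv_j$ and $\tau_j=(1-2\eta)s\,v_j/Z+\eta s/n$. Compute $W,w_j,u_j,T$ by Lemma \ref{bal}.\\
\quad 2. If $\|P_T^\perp B_0\|_F\le\zeta$, return $T$.\\
\quad 3. Put $H=4\max_{1\le\ell\le R}\|WB_\ell\|_F^2$. If $H=0$, report failure.\\
\quad 4. Independently draw $\ell$ uniform in $\{1,\dots,R\}$, $t$ uniform in $(0,H]$,\\
\qquad and $G\in\R^{m\times p}$ with independent $N(0,1/p)$ entries.\\
\quad 5. Put $Y=WB_\ell/\sqrt t+(\eta/2)G$ and $\mathcal I=\{j:\|u_j^\top Y\|_2\ge1\}$.\\
\quad 6. Multiply $v_j$ by $1+\eta$ for every $j\in\mathcal I$.\\
\textbf{End}. Report failure.\\\hline
\end{tabular}
\end{table}

We call $v$ the \emph{state}, and say that the columns in $\mathcal I$ are \emph{hit}. The multiplicative update is in the tradition of Clarkson's algorithm \cite{Cl}. Because $t$ is uniform, column $j$ is hit with probability nearly proportional to the average over $\ell$ of
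$$e_{j\ell}=\|u_j^\top WB_\ell\|_2^2 .$$
By (\ref{frame}), $\sum_j\tau_je_{j\ell}$ is at most about $\|WB_\ell\|_F^2$. If $W$ were independent of the data, $\sum_{i\in S}e_{i\ell}$ would be at least about $\rho\|WB_\ell\|_F^2$. So the true columns would gain on the total mass whenever $k<\rho s$.

The difficulty is that $W$ depends on the data, and that there are far more updates than batches. Each batch is therefore reused many times. The random threshold resolves this, because the same $t$ sets the level of the artificial noise. Up to polylogarithmic factors, a step reveals information about row $i$ only at the rate at which column $i$ is hit. No column is hit more than $O(\eta^{-2}\log N)$ times. Hence, for each row, most batches stay essentially unused.

Adding noise in order to reuse data comes from adaptive data analysis \cite{DFH}. Keeping a separate account for each row parallels individual privacy accounting \cite{FZ}.

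\subsection{Analysis}

We condition on the noise, so that the $\Xi_\ell$ are fixed. For a given state put
$$A=\sum_{i\in S}\alpha_i^2w_i^2,\qquad H_*=NA,\qquad\bar e_j=\frac1R\sum_{\ell=1}^Re_{j\ell}.$$
The \emph{reference process} is the algorithm with two changes. It uses $H_*$ in place of $H$. It also omits the test in line 2, and instead freezes as soon as $S\subseteq T$. This process serves only in the analysis. It sees the signals only through the matrices $Y$, and it never uses batch $0$.

For $i\in S$, the \emph{load} $L_{i\ell}$ at time $\nu$ is the sum of $\alpha_i^2w_i^2/t$ over the earlier steps that drew batch $\ell$, with $w_i$ and $t$ taken from those steps.

\begin{Lemma}\label{fresh}
With probability at least $1-2N^{-2}$ the following two statements hold. First,
\begin{equation}\label{norm}
\|X_{i\ell}\|_2^2\le(1+\eta)\alpha_i^2\qquad(i\in S,\ 1\le\ell\le R).
\end{equation}
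Second, at every time $\nu\le Q$ of the reference process and for all such $i,\ell$,
\begin{equation}\label{imp}
L_{i\ell}\le L_0\quad\Longrightarrow\quad e_{i\ell}\ge(1-\eta)\rho^2\alpha_i^2w_i^2 .
\end{equation}
\end{Lemma}

Call a state \emph{regular} if (\ref{norm}) holds and
\begin{equation}\label{reg}
\bar e_i\ge(1-\eta)^2\rho^2\alpha_i^2w_i^2\qquad\text{for all } i\in S .
\end{equation}

\begin{Lemma}\label{step}
Consider a state with $S\not\subseteq T$. If \eqref{norm} holds, then $H\le H_*$. Suppose that the state is regular, and for the next step of the reference process put
$$\mu=\frac1Z\sum_{j\in\mathcal I}v_j,\qquad f=\frac{|\mathcal I\cap S|}k .$$
Then, conditionally on the signals and the past,
\begin{align}
\Prob(i\in\mathcal I)&\ge\frac{\rho^2\alpha_i^2w_i^2}{2H_*}\qquad(i\in S),\label{hit}\\
\E\mu&\le(1-10\eta)\,\E f+1/Q .\label{drift}
\end{align}
\end{Lemma}

\begin{Lemma}\label{reach}
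With probability at least $1-4N^{-2}$, \eqref{norm} holds and the reference process reaches a state with $S\subseteq T$ in fewer than $Q$ steps.
\end{Lemma}

\section{Conclusion}

For polylogarithmically many jointly sparse signals with $1$-random amplitudes, efficient exact recovery needs only that every $(1+\epsilon)k$ columns be independent. The conditioning of $\Phi$ affects the tolerable noise and, logarithmically, the running time. It affects neither the sparsity level nor the number of signals. The weights that achieve this must depend on the measurements.

The theorem makes no claim for a single signal or for worst-case amplitudes. Its constants and exponents have not been optimized, and it improves on MUSIC only when $k$ exceeds the stated number of signals. It remains open whether $O(\log n)$ signals suffice for every matrix, as they do for Gaussian matrices with $m=O(k)$.

\section{Appendix}

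\noindent\textbf{Proof of Lemma \ref{wnsp}}\\
Let $h\ne0$ and $\Phi h=0$. By (\ref{low}),
$$\beta\|h_T\|_2\le\|\Phi h_T\|_2=\|\Phi h_{T^C}\|_2\le\|h_{T^C}\|_1 .$$
Thus $h_{T^C}\ne0$ and $\gamma\|h_T\|_1\le(\gamma\sqrt s/\beta)\|h_{T^C}\|_1<\|h_{T^C}\|_1$. If $x$ is supported in $T$, the objective at $x+h$ exceeds that at $x$ by at least $\|h_{T^C}\|_1-\gamma\|h_T\|_1>0$.\qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{fixed}}\\
Split the $3d$ positions into triples, and let the columns of $F_0\in\R^{3d\times d}$ be their indicator vectors. Let $F_1\in\R^{3d\times d}$ be a Vandermonde matrix with distinct nodes, scaled so that its columns have $\ell_1$ norm at most $1$. Each $d\times d$ minor of $F_0+\theta F_1$ is a nonzero polynomial in $\theta$. Choose $\theta\in(0,1/6)$ at which none vanishes, and let $\Phi$ have the range of $F_0+\theta F_1$ as its null space. A nonzero null vector has at most $d-1$ zeros, so every $2d$ columns of $\Phi$ are independent.

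Scale $\omega$ so that its largest entry is $1$. Label the triple containing that entry so that $1=\omega_1\ge\omega_2\ge\omega_3$, and take $S=\{1,2\}$. Let $h$ be the column of $F_0+\theta F_1$ that belongs to this triple.

Put $y_i=X_i/\|X_i\|_2$ for $i=1,2$, and suppose that $\langle y_1,y_2\rangle\ge-1/4$. Then
$$\|y_1+\omega_2y_2\|_2^2\ge\omega_2^2+1/2>(\omega_2+\theta)^2 .$$
Let $y$ be the unit row vector along $y_1+\omega_2y_2$. The matrices $X-thy$ are feasible, and the right derivative of their objective at $t=0$ is at most
$$-\|y_1+\omega_2y_2\|_2+\omega_3+\theta<0 .$$
So $X$ is not optimal. The event $\langle y_1,y_2\rangle\ge-1/4$ has probability at least $1/2$ by symmetry, and at least $1-e^{-J/32}$ by Hoeffding's inequality.\qed

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{bal}}\\
Let $U=\{j:\tau_j\ge1\}$, so that $|U|<s$. For $j\notin U$ put $\psi_j=P_U^\perp\phi_j$, which is nonzero by (\ref{low}). Given numbers $\lambda_j>0$, define
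$$M=I+\sum_{j\notin U}\lambda_j\psi_j\psi_j^\top,\qquad q_j=\lambda_j\psi_j^\top M^{-1}\psi_j .$$
Start from $\lambda_j=1/N$. While some $j\notin U$ has $q_j<\tau_j/(1+\eta)^2$, multiply $\lambda_j$ by $1+\eta$ for the least such $j$. Initially $q_j\le1/N\le\tau_j$. Since $M$ only increases, $q_j\le\tau_j$ holds throughout.

To bound the number of updates, put $g_j=\log(N\lambda_j)\ge0$ and $g=\sum_{j\notin U}\tau_jg_j$. Initially $\log\det M\le n/N\le1$. An update of $\lambda_j$ raises $\log\det M$ by
$$\log(1+\eta q_j)\le\frac{\eta\tau_j}{(1+\eta)^2}\le\frac{\tau_j\log(1+\eta)}{1+\eta}.$$
Hence $\log\det M\le1+g/(1+\eta)$ at all times.

For a lower bound, let $D$ index the $s-|U|$ largest $g_j$. Outside $U$ we have $\tau_j<1$ and $\sum_{j\notin U}\tau_j\le|D|$, so $\sum_{j\in D}g_j\ge g$. By (\ref{low}) applied on $U\cup D$, the matrix $(\psi_j)_{j\in D}$ has least singular value at least $\beta$. Therefore
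$$\log\det M\ge\sum_{j\in D}\log(\lambda_j\beta^2)\ge g-n\log(N/\beta^2).$$
The two bounds give $g\le(2/\eta)(1+n\log(N/\beta^2))$. Each update raises $g$ by at least $\eta/(2N)$, so the procedure stops after polynomially many updates.

Now take $W=W_0P_U^\perp$, where $W_0^\top W_0=M^{-1}$ is a Cholesky factorization. Then $W^\top W\preceq I$. Moreover $w_j=0$ on $U$, and $q_j=\lambda_jw_j^2$ off $U$. Thus
$$\sum_j\tau_ju_ju_j^\top\preceq(1+\eta)^2\sum_{j\notin U}q_ju_ju_j^\top=(1+\eta)^2W_0(M-I)W_0^\top\preceq(1+\eta)^2I .$$
Since $M$ acts as the identity on the span of the columns in $U$,
\begin{equation}\label{trace}
\tr(I-W^\top W)=|U|+\tr(I-M^{-1})=|U|+\sum_{j\notin U}q_j\le(1-\eta)s .
\end{equation}
Suppose that $T$ contains a set $T'$ of size $s$, and let the columns of $O$ be an orthonormal basis of the range of $\Phi_{T'}$. By (\ref{low}), $\|WO\|_F^2\le\beta^{-2}\|W\Phi_{T'}\|_F^2\le\eta s/2$. Then $\tr(I-W^\top W)\ge s-\eta s/2$, which contradicts (\ref{trace}).\qed

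\vspace{2mm}
The remaining proofs use the following standard estimates.

\begin{Lemma}\label{conc}
There is $c\in(0,1]$, depending only on $K$, with the following property. Let $0<\eta<1$, and let $y\in\R^p$ have independent entries of sub-Gaussian norm at most $K$.
\begin{enumerate}
\item[(a)] If $\E y_r^2\le1$ for all $r$, then $\Prob(\|y\|_2^2>(1+\eta)p)\le4e^{-c\eta^2p}$.
\item[(b)] If $\E y_r=0$ and $\E y_r^2=1$ for all $r$, then $\Prob(\|y+z\|_2^2<(1-\eta)p)\le4e^{-c\eta^2p}$ for every fixed $z\in\R^p$.
\end{enumerate}
\end{Lemma}

\noindent\textbf{Proof of Lemma \ref{conc}}\\
Bernstein's inequality \cite[Theorem 2.8.1]{V} shows that $\|y\|_2^2$ is within $\eta p/2$ of its mean, except with probability $2e^{-c\eta^2p}$. This proves (a), and also (b) for $z=0$. For $z\ne0$, projecting away from $z$ gives
$$\|y+z\|_2^2\ge\|y\|_2^2-\langle y,z/\|z\|_2\rangle^2 .$$
By the sub-Gaussian Hoeffding inequality \cite[Theorem 2.6.3]{V}, the last term exceeds $\eta p/2$ with probability at most $2e^{-c\eta p}$.\qed

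\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{fresh}}\\
By Lemma \ref{conc}(a) and (\ref{union}), the bound (\ref{norm}) fails with probability at most $N^{-2}$.

Fix $i,\ell,\nu$, and condition on all signal entries outside the block $X_{i\ell}$. By Definition \ref{rand} and the independence of the signals, the block is a fixed vector plus $\rho\alpha_iy/\sqrt p$, with $y$ as in Lemma \ref{conc}(b). Let $\mathcal E$ be the event that, at time $\nu$,
$$L_{i\ell}\le L_0,\qquad\|X_{i\ell}\|_2^2\le2\alpha_i^2,\qquad e_{i\ell}<(1-\eta)\rho^2\alpha_i^2w_i^2 .$$
The \emph{transcript} is the list of the batch indices, thresholds and matrices $Y$ of the steps before time $\nu$. It determines the state and the loads. So $\mathcal E$ is determined by the block and the transcript.

Let $\Prob$ be the joint law of the block and the transcript. Let $\Prob_0$ be the law obtained by drawing the block in the same way, but computing every $Y$ with the block replaced by zero. Under both laws, $e_{i\ell}$ is defined from the block that was drawn.

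Under $\Prob_0$ the block is independent of the transcript. By (\ref{batch}), $u_i^\top WB_\ell$ equals $w_iX_{i\ell}$ plus a vector determined by the transcript. The event $\mathcal E$ cannot occur if $w_i=0$, so Lemma \ref{conc}(b) gives
$$\Prob_0(\mathcal E)\le4e^{-c\eta^2p}.$$

Given the block and the past, the batch index and the threshold of a step have the same law under $\Prob$ and $\Prob_0$, because $H_*$ depends only on the state. The matrix $Y$ is then Gaussian, with entry variance $\eta^2/(4p)$. Its means under the two laws differ by $W\phi_iX_{i\ell}/\sqrt t$ if batch $\ell$ is drawn, and agree otherwise. Consequently
$$\frac{d\Prob}{d\Prob_0}=\exp(\mathcal M-\mathcal V/2),\qquad\mathcal V=\frac{4p}{\eta^2}\,\frac{\|X_{i\ell}\|_2^2}{\alpha_i^2}\,L_{i\ell}.$$
Here, under $\Prob_0$, $\mathcal M$ is a sum of conditionally centered Gaussian increments whose conditional variances add up to $\mathcal V$. In particular $\E_0\exp(2\mathcal M-2\mathcal V)=1$.

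On $\mathcal E$ we have $\mathcal V\le8pL_0/\eta^2=c\eta^2p/2$. The Cauchy--Schwarz inequality now yields
$$\Prob(\mathcal E)=\E_0\big[e^{\mathcal M-\mathcal V}e^{\mathcal V/2}\mathbf 1_{\mathcal E}\big]\le e^{c\eta^2p/4}\,\Prob_0(\mathcal E)^{1/2}\le2e^{-c\eta^2p/4}.$$
A union bound over $i,\ell,\nu$, together with (\ref{union}), completes the proof.\qed

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{step}}\\
Since $S\not\subseteq T$, we have $A>\eta\beta^2\min_i\alpha_i^2/2$. As $10^{-3}\epsilon^{3/2}=\eta^{3/2}$, condition (\ref{noise}) gives
\begin{equation}\label{zeta}
\zeta^2\le2\eta^2\rho^2A .
\end{equation}
Put $r_\ell=\|WB_\ell\|_F$. By (\ref{batch}) and (\ref{norm}), $r_\ell\le\sqrt{2kA}+\zeta$, so $r_\ell^2\le6kA$. Hence $H\le24nA\le H_*$, and also $e_{j\ell}\le H_*$ for all $j,\ell$.

Now let the state be regular. Write $\bar e=\sum_{i\in S}\bar e_i$ and $\bar r^2=R^{-1}\sum_\ell r_\ell^2$. Pairing (\ref{batch}) with $W^\top WB_\ell$ gives
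\begin{align*}
r_\ell^2&=\sum_{i\in S}\langle w_iX_{i\ell},\,u_i^\top WB_\ell\rangle+\langle W\Xi_\ell,WB_\ell\rangle\\
&\le\Big((1+\eta)A\sum_{i\in S}e_{i\ell}\Big)^{1/2}+\eta r_\ell^2+\frac{\zeta^2}{4\eta}.
\end{align*}
Average over $\ell$, using the concavity of the square root. By (\ref{reg}), $A\le\bar e/((1-\eta)\rho)^2$. By (\ref{zeta}), $\zeta^2/(4\eta)\le\eta\rho^2A/2\le\eta\bar e$. Since $\eta\le1/100$, we obtain
\begin{equation}\label{energy}
\bar r^2\le\frac1{1-\eta}\left(\frac{\sqrt{1+\eta}}{1-\eta}+\eta\right)\frac{\bar e}\rho\le\exp(4\eta)\,\frac{\bar e}\rho .
\end{equation}

Call $G$ \emph{good} if $\|u_j^\top G\|_2\le2$ for all $j$. By Gaussian concentration and (\ref{union}), it fails to be good with probability at most $ne^{-p/2}\le1/Q\le\eta$. If $G$ is good, then $\|u_j^\top Y\|_2$ is within $\eta$ of $\sqrt{e_{j\ell}/t}$, and so
\begin{equation}\label{sand}
t\le\frac{e_{j\ell}}{(1+\eta)^2}\quad\Longrightarrow\quad j\in\mathcal I\quad\Longrightarrow\quad t\le\frac{e_{j\ell}}{(1-\eta)^2}.
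\end{equation}
Since $G$ is independent of $(\ell,t)$, the first implication gives
\begin{equation}\label{lower}
\Prob(i\in\mathcal I)\ge\frac{(1-\eta)\,\bar e_i}{(1+\eta)^2H_*},\qquad\E f\ge\frac{(1-\eta)\,\bar e}{(1+\eta)^2kH_*}.
\end{equation}
Together with (\ref{reg}), this proves (\ref{hit}).

Next, $v_j/Z\le\tau_j/((1-2\eta)s)$, and (\ref{frame}) gives $\sum_j\tau_j\bar e_j\le(1+\eta)^2\bar r^2$. The second implication in (\ref{sand}), followed by (\ref{energy}) and (\ref{lower}), therefore yields
$$\E\mu-\frac1Q\le\frac{(1+\eta)^2\,\bar r^2}{(1-\eta)^2(1-2\eta)sH_*}\le\frac k{\rho s}\cdot\frac{\exp(4\eta)(1+\eta)^4}{(1-\eta)^3(1-2\eta)}\,\E f .$$
The coefficient of $\E f$ is at most $(1-100\eta)\exp(14\eta)\le1-10\eta$. This proves (\ref{drift}).\qed

\vspace{2mm}
\noindent\textbf{Proof of Lemma \ref{reach}}\\
Let $\sigma$ be the first time at which $S\subseteq T$, or the state is not regular, or $\nu=Q$. It is a stopping time for the filtration generated by the signals and the steps. Lemma \ref{step} applies at all times before $\sigma$.

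\emph{Step 1: the time and the total weight.} Define
$$\Psi=Z^{1+\eta}\prod_{i\in S}v_i^{-1/k}.$$
Since $v_i\le Z$, we have $\Psi\ge Z^\eta\ge1$. Initially $\Psi\le N^2$. One step multiplies $\Psi$ by $(1+\eta\mu)^{1+\eta}(1+\eta)^{-f}$. For $\mu,f\in[0,1]$,
$$(1+\eta\mu)^{1+\eta}\le1+\eta(1+2\eta)\mu,\qquad(1+\eta)^{-f}\le1-\eta(1-\eta)f .$$
By (\ref{drift}), the conditional expectation of the multiplier is thus at most
$$1+\eta(1+2\eta)\E\mu-\eta(1-\eta)\E f\le1+1/Q-7\eta^2\E f .$$
Summing (\ref{hit}) over $S$ gives $\E f\ge\rho^2/(2kN)$, whence $7\eta^2\E f\ge3N^{-3}$. The expected multiplier is therefore at most $1-2N^{-3}$.

By optional stopping and Markov's inequality, $\Psi_\sigma(1-2N^{-3})^{-\sigma}\le N^4$ with probability at least $1-N^{-2}$. On this event
\begin{equation}\label{time}
\sigma\le2N^3\log N<Q,\qquad Z_\sigma\le N^{4/\eta}.
\end{equation}
Let $n_i$ count the hits of column $i$. Since $(1+\eta)^{n_i}=v_i\le Z$, it follows that at time $\sigma$
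\begin{equation}\label{count}
n_i\le8\eta^{-2}\log N .
\end{equation}

\emph{Step 2: the overloaded batches.} For $i\in S$, let $d_i$ be the sum, over all steps so far, of
$$\Delta d_i=\min\{1,\ \alpha_i^2w_i^2/(L_0t)\}.$$
A batch with $L_{i\ell}>L_0$ contributes at least $1$ to this sum. So there are at most $d_i$ such batches.

Put $\Gamma=10\log N/(\rho^2L_0)\ge1$. Splitting the integral over $t$ at $H_*/Q$ and using (\ref{hit}), we get, before time $\sigma$,
$$\E\,\Delta d_i\le\frac1Q+\frac{\alpha_i^2w_i^2}{L_0H_*}\log Q\le\frac1Q+\Gamma\,\Prob(i\in\mathcal I).$$
Let $\Delta n_i\in\{0,1\}$ indicate a hit of column $i$. Then
$$\exp\Big(\frac{\Delta d_i}{4\Gamma}-\Delta n_i\Big)\le\Big(1+\frac{\Delta d_i}{2\Gamma}\Big)\Big(1-\frac{\Delta n_i}2\Big)\le1+\frac{\Delta d_i}{2\Gamma}-\frac{\Delta n_i}2 .$$
The right side has conditional expectation at most $1+1/Q$. As $\sigma\le Q$, the value of $\exp(d_i/(4\Gamma)-n_i)$ at time $\sigma$ has expectation at most $3$. By Markov's inequality and a union bound, with probability at least $1-N^{-2}$ we have at time $\sigma$
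\begin{equation}\label{burn}
d_i\le4\Gamma(n_i+4\log N)\qquad\text{for all } i\in S .
\end{equation}

\emph{Step 3: the reason for stopping.} With probability at least $1-4N^{-2}$, the conclusions of Lemma \ref{fresh} and (\ref{time})--(\ref{burn}) all hold. Then at time $\sigma$, for every $i\in S$,
$$d_i\le48\,\Gamma\eta^{-2}\log N\le\eta R .$$
So for each $i$, at least $(1-\eta)R$ batches have $L_{i\ell}\le L_0$. By (\ref{imp}), inequality (\ref{reg}) holds, and the state at time $\sigma$ is regular. Since also $\sigma<Q$, the process stopped because $S\subseteq T$.\qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{main}}\\
We first check that the test in line 2 is correct along the reference process. If $S\subseteq T$, it passes by (\ref{batch}). Otherwise let $i$ be the least element of $S\setminus T$. Since $|T\cup\{i\}|\le s$, we have $\|P_T^\perp\phi_i\|_2\ge\beta$. Let $u$ be the unit vector along $P_T^\perp\phi_i$.

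The reference process is independent of batch $0$. Condition on the process and on all entries outside $X_{i0}$. Lemma \ref{conc}(b) shows that, except with probability $4e^{-c\eta^2p}$,
$$\|P_T^\perp B_0\|_F\ge\|u^\top B_0\|_2\ge\sqrt{1-\eta}\,\rho\alpha_i\beta>\zeta .$$
By (\ref{union}), with probability at least $1-2N^{-2}$ the test is correct at all times $\nu\le Q$, and every matrix $G$ drawn by the reference process is good.

Next we couple the algorithm with the reference process, for signals that satisfy (\ref{norm}). By Lemma \ref{step}, $H\le H_*$ as long as $S\not\subseteq T$. Keep a step of the reference process if $t\le H$, and discard it otherwise. Given the past, and given that the step is kept, the triple $(\ell,t,G)$ has exactly the law used in line 4 at that state. We may therefore feed the kept triples to the algorithm in order, switching to fresh randomness if the two states ever differ.

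In a discarded step $t>H\ge4e_{j\ell}$ for all $j$. If its $G$ is good, then (\ref{sand}) shows that $\mathcal I=\emptyset$, so the state does not change.

Consider the event that the conclusion of Lemma \ref{reach} holds, all tests are correct, and all $G$ are good. It has probability at least $1-6N^{-2}\ge1-n^{-2}$. On this event no state with $S\not\subseteq T$ has $H=0$, since the reference process could never leave such a state. The algorithm thus visits the same states as the reference process, in no more steps. It returns $T$ at the first state with $S\subseteq T$, and $|T|<s$ by Lemma \ref{bal}.

There are at most $Q+1$ iterations, and $R$ and $p$ are polynomial in $N$. So Lemma \ref{bal} gives the running time. The least squares error is $\|\Phi_T^\dagger z^{(r)}\|_2\le\zeta/\beta$, and the last assertion is Lemma \ref{wnsp}.\qed

\vspace{2mm}
\noindent\textbf{Proof of Corollary \ref{ric}}\\
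Divide $\Phi$ and the measurements by $\sqrt2$. Apply Theorem \ref{main} with $s=ak$, $\beta^2=(1-\delta)/2$, $\epsilon=1-1/a$, $\rho=1$ and $\zeta=0$.\qed

\end{document}
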